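# Deterministic proximal oracle complexity of piecewise-star-convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many proximal subproblems a deterministic method must solve when the objective function is star-convex on each of $m$ closed convex regions covering the space. The dimension is unrestricted and the regions are not given. The method sees only global solutions of subproblems with parameters in a fixed interval $[\bar\lambda,\hat\lambda]$, together with their values and region indices. The initial sublevel set lies within distance $R$ of the starting point, and the task is to reach a value at most $\varepsilon$ above the largest regional minimum. Let $\kappa=\bar\lambda R^2/\varepsilon$. For two regions, we prove that the optimal number of subproblems is $\Theta(\kappa^{3/4})$. For three or more regions, it is $\Omega(\kappa^\gamma)$ for every $\gamma<1$, while the exact proximal point method needs $\mathcal O(\kappa)$. Thus, in this model, the worst-case rate $\mathcal O(1/k)$ improves to exactly $k^{-4/3}$ for two regions, and its exponent cannot be improved for three. The lower bounds hold even when the regions are separated by parallel hyperplanes, the function is strongly star-convex on each region, and every regional minimizer is global.

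**keywords:** proximal point method; piecewise star-convexity; acceleration; lower complexity bounds.

**AMS subject classifications:** 90C26, 90C60, 65K05, 68Q25.

## 1 Introduction

The proximal point method replaces a minimization problem by a sequence of regularized subproblems. For a convex function and a constant proximal parameter, the error after $k$ subproblems is $\mathcal O(1/k)$, and a better choice of the proximal centers reduces it to $\mathcal O(1/k^2)$ [6]. Ferreira, Gonçalves and Melo [5] extended the first rate to piecewise-star-convex (PWSC) functions, from the iteration at which the sequence settles in one region. They also asked whether techniques for quasar-convex functions, including those of the accelerated method [8], carry over to the piecewise setting.

For a single star-convex function [12], acceleration is available under smoothness. Guminov, Gasnikov and Kuruzov [7] obtained it with a low-dimensional search at each iteration. Hinder, Sidford and Sohoni [8] showed that a binary search suffices and gave nearly matching lower bounds. Martínez-Rubio [10] handled constraints through an accelerated proximal scheme. On the other hand, the Polyak–Łojasiewicz inequality alone does not permit acceleration [14]. These results do not determine what happens when each point has a descent direction toward one of two or three fixed minimizers.

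The answer is related to the search for stationary points of smooth functions in small dimension. In the plane, Vavasis [13] proved a lower bound using hidden paths, and trapping algorithms matching it were developed in [1, 9]. More recently, gradient descent was shown to be optimal in dimension at least seven [15], and to have the optimal deterministic exponent in dimension at least four [16]. We need a construction in dimensions two and three in which all descent directions lie in a fixed cone. Ours is nonsmooth and makes no claim about the smooth problem.

We determine the exponent of the deterministic proximal complexity for every number $m\ge2$ of regions. In the model described in the abstract and made precise in Section 2, the bounds are as follows.

| Regions | Number of subproblems |
|---|---|
| $1$ | $\mathcal O(\kappa^{1/2}\log\kappa)$, as in [8, 10] |
| $2$ | $\Theta(\kappa^{3/4})$ |
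| $3$ or more | between $\kappa^{1-o(1)}$ and $\mathcal O(\kappa)$ |

These bounds count all subproblems from the start. The hard function depends on the method and on $\kappa$, so they do not describe the eventual rate on one fixed function. We know of no earlier lower bound in this model that separates PWSC functions from convex ones.

The exponent $3/4$ has a simple explanation. An accelerated method performs about $\kappa^{1/2}$ searches in the directions of its estimates of the minimizers. With one minimizer, each search is a bisection. With two, it takes place in a plane and costs $\kappa^{1/4}$ calls. With three, it costs almost $\kappa^{1/2}$ calls, which cancels the gain. The main work is to show that no method avoids these costs.

Section 2 describes the oracle model and states the main theorem. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 lists the questions that remain.

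## 2 Preliminaries

In this section, we fix the class of problems and the information available to a method. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.

**Definition 2.1** ([5]) A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is *PWSC* with regions $\mathcal C_1,\dots,\mathcal C_m$ if these are closed convex sets covering $\mathbb R^n$, each set $X_i^*:=\arg\min_{\mathcal C_i}f$ is nonempty, and the inequality

$$f(tx_i^*+(1-t)x)\le tf(x_i^*)+(1-t)f(x)-\tfrac\mu2t(1-t)\|x-x_i^*\|^2 \tag{1}$$

holds with $\mu=0$ for all $x\in\mathcal C_i$, $x_i^*\in X_i^*$ and $t\in[0,1]$. If it holds with $\mu>0$, then $f$ is *$\mu$-strongly PWSC*.

Put $f_i^*:=\min_{\mathcal C_i}f$ and $f^\#:=\max_if_i^*$. When the regional minima coincide, as in Examples 3.2 and 6.1 of [5], $f^\#$ is the global minimum.

Fix $R,\varepsilon>0$ and $0<\bar\lambda\le\hat\lambda<\infty$, and let $\kappa:=\bar\lambda R^2/\varepsilon$. An *instance* is a PWSC function $f$ together with a point $x_0$ such that $f(x)\le f(x_0)$ implies $\|x-x_0\|\le R$. A *call* to the oracle specifies $x\in\mathbb R^n$ and $\lambda\in[\bar\lambda,\hat\lambda]$. It returns some point

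$$p\in\arg\min_y\Big\{f(y)+\tfrac\lambda2\|y-x\|^2\Big\},$$

the value $f(p)$, and an index $i$ with $p\in\mathcal C_i$. Such a point passes the acceptance test of [5, Algorithm 1] with zero residual, so our lower bounds also apply to subproblems solved inexactly in that sense.

A deterministic method knows $n$, $m$, $x_0$ and the parameters above, and has no other access to $f$ or to the regions. Let $\mathcal N_m$ be the least number of calls with which such a method can guarantee an output $x$ with $f(x)\le f^\#+\varepsilon$, in every dimension and on every instance with at most $m$ regions.

**Theorem 2.1** *As $\kappa\to\infty$, the following statements hold with constants independent of $\hat\lambda$:*

*a) $\mathcal N_2=\Theta(\kappa^{3/4})$;*

*b) for $m\ge3$, we have $\mathcal N_m\le\lceil16\kappa\rceil$, and $\mathcal N_m=\Omega(\kappa^\gamma)$ for every fixed $\gamma<1$.*

The upper bounds use the Moreau envelope $E(x):=\min_y\{f(y)+\frac\lambda2\|y-x\|^2\}$. The function $E-\frac\lambda2\|\cdot\|^2$ is concave, being a minimum of affine functions.

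**Lemma 2.1** *Suppose that a call at $x$ returns $p$ and $i$, and put $g:=\lambda(x-p)$. Then $E(x)=f(p)+\|g\|^2/(2\lambda)\le f(x)$, and*

$$E(y)\le E(x)+\langle g,y-x\rangle+\tfrac\lambda2\|y-x\|^2,\qquad\forall y\in\mathbb R^n, \tag{2}$$

$$\langle g,p-x_i^*\rangle\ge f(p)-f_i^*,\qquad\forall x_i^*\in X_i^*. \tag{3}$$

*Proof* The first assertion is immediate, and (2) follows by using $p$ in the definition of $E(y)$. Comparing $p$ with $p+t(x_i^*-p)$ and using (1) gives $0\le t(f_i^*-f(p))+t\langle g,p-x_i^*\rangle+\mathcal O(t^2)$. Divide by $t$ and let $t\downarrow0$ to obtain (3). □

## 3 Upper complexity bounds

In this section, every call uses $\lambda=\bar\lambda$. After a translation and a rescaling, we may assume that $x_0=0$ and $\bar\lambda=R=1$, so that $\kappa=1/\varepsilon$. Since a global minimizer lies in the unit ball, the answer $x_1$ to a call at $0$ satisfies $f(x_1)\le\min f+1/2$.

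The standard argument for the proximal point method now applies from the first iteration.

**Proposition 3.1** *If $x_{k+1}$ is the answer to a call at $x_k$ for every $k$, then $f(x_k)-f^\#\le16/k$ for all $k\ge1$.*

*Proof* Put $\Delta_k:=f(x_k)-f^\#$, so that $\Delta_1\le1/2$. Suppose that $\Delta_{k+1}>16/(k+1)$. The point $x_{k+1}$ and the minimizers of its region lie in the unit ball, so (3) gives $\|g\|\ge\Delta_{k+1}/2$. Hence $\Delta_k\ge\Delta_{k+1}+\Delta_{k+1}^2/8>16/k$. The result follows by induction. □

For two regions we need a planar search. The next lemma adapts the trapping technique of [1, 9].

**Lemma 3.1** *Let $N$ be a power of two, and let $\Phi:\mathbb R^2\to\mathbb R$ be such that $t\mapsto\Phi(k+(t,-t))-t^2$ is concave for every $k$. With $\mathcal O(\sqrt N)$ evaluations of $\Phi$, one can find $k\in\mathbb Z_+^2$ with $\|k\|_1\le N$ satisfying one of the following:*

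*a) $\Phi(k)\le\Phi(0)-N/2$;*

*b) $\Phi(k)\le\Phi(0)$, and $\Phi(k+e_i)>\Phi(k)-1$ for both coordinate vectors $e_i$.*

*Proof* Let $\Gamma(k,s):=\{k+k':k'\in\mathbb Z_+^2,\ \|k'\|_1=s\}$. Between two points of this set that are $h$ steps apart, $\Phi$ is at least the smaller endpoint value minus $h^2/4$. Thus, sampling both ends and every $\lceil\sqrt\tau\rceil$-th point determines the minimum on $\Gamma(k,s)$ within $\tau$, using at most $2+s/\sqrt\tau$ evaluations.

Put $s_j:=2^{-j}N$ and $\vartheta_j:=1-\frac12(3/4)^j$. Start from $k=0$. For $j=0,\dots,\log_2N$, sample $\Gamma(k,s_j)$ with $\tau=(\vartheta_{j+1}-\vartheta_j)s_j$. If a sample $k'$ satisfies $\Phi(k')\le\Phi(k)-\vartheta_js_j$, replace $k$ by $k'$. If this happens for $j=0$, stop with (a).

Otherwise, after step $j$ we have

$$\Phi>\Phi(k)-\vartheta_{j+1}s_j\quad\text{on }\Gamma(k,s_j).$$

When $k$ is unchanged, this follows from the choice of $\tau$. When $k$ is replaced by $k'$, it follows from the previous step, since $\Gamma(k',s_j)\subset\Gamma(k,2s_j)$. The last step gives (b). Step $j$ uses at most $2+\sqrt{8N(2/3)^j}$ evaluations, and these numbers sum to $\mathcal O(\sqrt N)$. □

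The following procedure keeps one estimate $z_i$ for the minimizer of each region.

**Algorithm 1** One accelerated phase for two regions

**Input:** $\eta\in(0,1)$ and a point $x$ with $f(x)\le f(0)$.

**Step 0.** Set $z_1=z_2=0$, and let $N$ be the power of two in $[\eta^{-1/2},2\eta^{-1/2})$.

**Step 1.** Define $y(k):=x+\frac\eta8\big(k_1(z_1-x)+k_2(z_2-x)\big)$, and apply Lemma 3.1 to $\Phi(k):=32\eta^{-2}E(y(k))$. Call the oracle at the resulting point $y=y(k)$ to obtain $p$ and $i$. Put $g:=y-p$.

**Step 2.** If the search ended with (b) and $\|g\|<\eta^{3/4}/2$, replace $z_i$ by the projection of $z_i-\eta^{-1/2}g$ onto the unit ball.

**Step 3.** Set $x\leftarrow p$. Stop after $\lfloor72\eta^{-1/2}\rfloor+1$ iterations, and otherwise go to Step 1.

**Theorem 3.1** *Assume that there are at most two regions. If the input of Algorithm 1 satisfies $f(x)\le f^\#+2\eta$, then the algorithm makes $\mathcal O(\eta^{-3/4})$ calls and ends with $f(x)\le f^\#+\eta$. Consequently, $\mathcal N_2=\mathcal O(\kappa^{3/4})$.*

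*Proof* Since $\|z_1-z_2\|\le2$, the function $\Phi$ satisfies the hypothesis of Lemma 3.1, and the bound on the number of calls follows. Every iteration has $f(p)\le E(y)\le E(x)\le f(x)$, so $x$ stays in the unit ball.

Suppose that the final value exceeds $f^\#+\eta$. An iteration with no update in Step 2 either has outcome (a) or has $\|g\|\ge\eta^{3/4}/2$. In both cases $f(x)$ decreases by at least $\eta^{3/2}/64$. Hence there are at most $64\eta^{-1/2}$ such iterations.

Fix $x_i^*\in X_i^*$, and consider an iteration that updates $z_i$. Then $\|x_i^*\|\le1$, because $f_i^*\le f(p)\le f(0)$. Outcome (b) and (2) give $\langle g,z_i-x\rangle>-\eta/2$. Since $\|y-x\|\le\eta^{1/2}/2$, we have $|\langle g,x-y\rangle|\le\eta/4$. Moreover, (3) gives $\langle g,y-x_i^*\rangle>\eta$. Adding these estimates yields

$$\langle g,z_i-x_i^*\rangle\ge\eta/4.$$

The update therefore decreases $\|z_i-x_i^*\|^2$ by at least $\eta^{1/2}/2-\eta^{1/2}/4$. Thus each $z_i$ is updated at most $4\eta^{-1/2}$ times. There are then at most $72\eta^{-1/2}$ iterations in all, a contradiction.

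For the last assertion, start from $x_1$ and run the phases $\eta=1/4,1/8,\dots$ until one with $\eta\le\varepsilon$ is completed. The costs form a geometric sum. □

**Remark 3.1** With one region, we may keep $z_2=z_1$. Then $\Phi$ is constant on each set $\Gamma(k,s)$, and the search costs $\mathcal O(\log N)$ calls. This gives $\mathcal N_1=\mathcal O(\sqrt\kappa\log\kappa)$, the counterpart of [8] in our model.

## 4 Lower complexity bounds

Throughout this section, either $m=2$ and $r=1$, or $m=3$ and $r$ is any positive integer. Put

$$\gamma:=\frac{2r+1}{2r+2}.$$

The letter $C$ denotes positive constants that depend only on $r$. Together with Section 3, the next result proves Theorem 2.1.

**Theorem 4.1** *There are $c,\kappa_0>0$, depending only on $r$, with the following property. Let $\kappa\ge\kappa_0$ and $n\ge\kappa$. For every deterministic method making at most $c\kappa^\gamma$ calls, there are an instance on $\mathbb R^n$ and valid oracle answers such that:*

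*a) $f$ is $\mu$-strongly PWSC with $\mu=128\varepsilon/R^2$, its $m$ regions are separated by parallel hyperplanes, and each region has minimum $0$, attained in its interior;*

*b) $f(x_0)\le8\varepsilon$, and the output $x$ satisfies $f(x)\ge2\varepsilon$.*

In particular, reducing the error by a factor greater than four requires $\Omega((\bar\lambda/\mu)^\gamma)$ calls on the strongly PWSC class.

We first construct paths that stay away from the points queried so far. From them we build a function on $\mathbb R_+^m$, and then combine many such functions into a resisting oracle in the sense of [11]. Finally, we show that a PWSC function is consistent with the answers.

### 4.1 Paths that avoid a sequence of points

The first lemma describes a game reminiscent of Conway's angel problem [3]. Its proof for $m=3$ uses the method of conditional probabilities [4].

**Lemma 4.1** *For every integer $T\ge1$, there are $v\in[5,CT^{1/r}]$ and a rule assigning to each word $\omega=(\omega_1,\dots,\omega_T)\in(\mathbb R^m)^T$ a continuous path $c_\omega:[0,\infty)\to\mathbb R^m$, with $c_\omega(0)=0$, such that:*

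*a) for every integer $j\le T$, the restriction of $c_\omega$ to $[0,j]$ depends only on $\omega_1,\dots,\omega_j$, and $\|c_\omega(j)\|_1\le8vj$;*

*b) each coordinate of $c_\omega$ increases at rate at least $v$, and only finitely many different paths occur on any bounded time interval;*

*c) $\|c_\omega(t)-\omega_i\|\ge100\sqrt{v\min\{t-i+2,T\}}$ whenever $t\ge i$.*

*Proof* **The case $m=2$.** Let $w:=64\cdot10^4\,T$ and $v:=64w$. A *vertex* is a point reached from $0$ by steps $(2w,w)$ and $(w,2w)$, and its *rank* is the number of steps. A vertex is *blocked* if its distance to a letter read so far is less than $4w$. Each letter blocks at most $64$ vertices.

Call a rank $\tau$ *safe* if, for every $k\ge0$, at most $k$ blocked vertices have rank in $[\tau,\tau+k]$. Any $N\ge1$ vertices of one rank have at least $N+1$ successors. Hence, from a vertex of safe rank $\tau$, at least $1+k-k=1$ vertex of rank $\tau+k$ can be reached through unblocked vertices. By König's lemma, an infinite unblocked walk starts there.

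During $[j-1,j]$, read $\omega_j$ and take $64$ steps along the walk chosen at time $j-1$, using any fixed walk when $j=1$. While the current rank is unsafe, take the least $k$ violating the definition and make $k+1$ further steps along the same walk. These extra steps can be charged to distinct blocked vertices, so at most $64j$ of them occur by time $j$. Traverse the steps of $[j-1,j]$ at constant speed. At the safe rank reached, choose a new infinite unblocked walk. After time $T$, follow the last walk at $64$ steps per unit time.

Properties (a) and (b) follow. From time $i$ on, all visited vertices are at distance at least $4w$ from $\omega_i$. Steps are shorter than $3w$, so the path stays at distance at least $w=100\sqrt{vT}$. This proves (c).

**The case $m=3$.** Put $k:=8^r$, $L:=\lfloor\log_kT\rfloor$ and $h_l:=k^l/4$. Consider

$$c(t):=2vt\,(1,1,1)+\sum_{l=0}^L(\zeta_l(t),0),$$

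where $\zeta_l:[0,\infty)\to\mathbb R^2$ vanishes at $0$ and is affine on each *level-$l$ interval* $[ah_l,(a+1)h_l]$, $a\in\mathbb Z_+$. Initially, let the *nodes* $\zeta_l(ah_l)$, $a\ge1$, be independent and uniform on the integer points of $[0,vh_l/(L+1)]^2$. The first two coordinates of $c$ have slopes in $[v,3v]$. Thus (b) and the norm bound in (a) always hold.

Call $t-i+1$ the *age* of $\omega_i$ at time $t$. For a level-$l$ interval $I$, let $A_l(I)$ be the event that (c) fails at some $t\in I$ for a letter of age at least $k^l$. For $l<L$, failures with age at least $k^{l+1}$ belong to $A_{l+1}(I')$, where $I'$ is the level-$(l+1)$ interval containing $I$. The remaining failures, and all failures when $l=L$, involve at most $k^{l+1}$ letters. Each requires

$$\|c(t)-\omega_i\|\le\rho:=100\sqrt{2vk^{l+1}}.$$

Fix one such letter. Let $t^*$ be the time in $I$ at which $2vt$ is closest to its third coordinate. A failure implies $|t-t^*|\le\rho/(2v)$, so the first two coordinates of $c(t^*)$ are within $3\rho$ of those of $\omega_i$.

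The event $A_l(I)$ is empty if $0\in I$. Otherwise both ends of $I$ are random nodes, and one of them has weight at least $1/2$ at $t^*$. Given all other nodes, a failure confines this node to a square of side $12\rho$, which has at most $(13\rho)^2$ integer points. Therefore, conditionally on all levels above $l$, these failures have total probability at most

$$k^{l+1}\Big(\frac{13\rho(L+1)}{vh_l}\Big)^2\le\frac{C(L+1)^2}{v}=:\beta.$$

We now fix the nodes, from level $L$ down to level $0$ and from left to right within a level. A node of level $l$ affects only two of the events $A_l(I)$. By averaging, one of its values at most doubles both conditional probabilities. Choose the first such value in a fixed order.

Let $\pi_l$ be the supremum of the conditional probabilities of the events $A_l(I)$ once level $l$ is fixed. Each interval has two ends, so $\pi_l\le4(\pi_{l+1}+\beta)$, with $\pi_{L+1}:=0$. Hence $\pi_0\le4^{L+2}\beta<1$ when $v$ is a sufficiently large constant times $8^L\le T^{1/r}$. No randomness remains, so no event $A_0(I)$ occurs. This proves (c).

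It remains to check the dependence on the letters. We claim that $\zeta_l(ah_l)$ depends only on letters with $i-1\le(a-3)h_l$. Its two events involve only such letters. Its choice also uses the preceding node of level $l$, and nodes $\zeta_{l'}(a'h_{l'})$ with $l'>l$ and $(a'-1)h_{l'}<(a+1)h_l$. The latter satisfy $(a'-3)h_{l'}<(a-3)h_l$, so the claim follows by induction. Only nodes with $(a-1)h_l<j$ affect $[0,j]$, which proves (a). □

### 4.2 A function with hidden descent

We next build a bounded function that, above its floor, always decreases in some nonnegative direction. Nevertheless, $q$ proximal calls do not reach the floor.

**Lemma 4.2** *Let $q\ge1$ be an integer and $H>0$. There are $\sigma>0$, with $\sigma^{-2}\le Cq^{1+1/r}/H$, and a rule assigning to $\xi_1,\dots,\xi_q\in\mathbb R_+^m$ lower semicontinuous functions $\phi,\phi^1,\dots,\phi^q:\mathbb R_+^m\to[-2H,H]$ such that:*

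*a) every $y\in\mathbb R_+^m$ is a limit of points $y'\ne y$ with $y'-y\in\mathbb R_+^m$ and*

$$\phi(y')\le\max\{\phi(y)-\sigma\|y'-y\|_1,\,-2H\};$$

*b) $\phi^j$ depends only on $\xi_1,\dots,\xi_j$, and $\phi^j\ge\max\{\phi,-H\}$;*

*c) if $\xi_j$ is the projection of $x$ onto a compact convex set $Y\subset\mathbb R_+^m$ and $\theta\ge1$, then*

$$\min_{y\in Y}\{\phi^j(y)+\theta\|y-x\|^2\}=\min_{y\in Y}\{\phi(y)+\theta\|y-x\|^2\}.$$

*Proof* Apply Lemma 4.1 with $T=7q$. It suffices to treat $H=20vq$ and $\sigma=1/2$. Indeed, replacing $\phi(y)$ by $a^2\phi(y/a)$ multiplies $H$ by $a^2$ and $\sigma$ by $a$.

Put $\xi_{q+1}=\dots=\xi_{2q}:=0$ and $W(s):=\sqrt v(\sqrt{s+1}-1)$. Let $c^0$ be the value of $c_\omega(1)$ when $\omega_1=0$. A *tube of generation* $j\in\{1,\dots,2q\}$ is specified by an origin $o\in\mathbb Z_+^m-c^0$, integers $0=t_0<t_1<\dots<t_j\le T$, and a word $\omega$ with $\omega_{t_i}=\xi_i-o$ for $1\le i\le j$. The other letters are arbitrary and stand for possible future queries. The tube consists of the points

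$$y=o+c_\omega(t)+u,\qquad t_{j-1}\le t\le t_j,\qquad\|u\|\le W(\min\{t-t_{j-1},\,t_j-t\}),$$

and such a point has *height*

$$20v(t_j-j)-\|c_\omega(t)\|_1. \tag{4}$$

Each tube of generation $2q$ also has a *tail*, formed by the points $o+c_\omega(t)$ with $t\ge t_{2q}$, with heights given by (4).

Let $\phi^j(y)$ be the least height of $y$ in generations at most $j$, and put $\phi:=\max\{\phi^{2q},-2H\}$. On a bounded set, only finitely many origins and path restrictions matter. Hence the minima are attained and the functions are lower semicontinuous.

Consider the tubes of generation $1$ with $\omega_1=0$ and $t_1=2$. At $t=1$ they contain the balls of radius $W(1)\ge\sqrt3/2$ about all points of $\mathbb Z_+^m$. These balls cover $\mathbb R_+^m$, so $\phi^j\le20v\le H$. Outside the tails, (4) is at least $12vt_j-20vj\ge-8vj$. This proves (b). It also shows that $t_j\le5q$ whenever a least height is attained at a time $t\le t_j$.

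To prove (a), represent $y$ with its least height. If $t=t_j$ and $j<2q$, set $t_{j+1}:=t_j+1$ and put the letter $\xi_{j+1}-o$ in that position. This represents $y$, with the same height, at the beginning of a tube of generation $j+1$. We may therefore assume that $t<t_j$ or that $y$ is on a tail.

Increase $t$ slightly to $t'$, shrinking $u$ radially if necessary, and call the new point $y'$. The function $W$ is $(v/2)$-Lipschitz. Thus each coordinate of $y'-y$ is between $1/2$ and $3/2$ times the corresponding coordinate of $c_\omega(t')-c_\omega(t)$. The height decreases by $\|c_\omega(t')-c_\omega(t)\|_1\ge\frac12\|y'-y\|_1$, which proves (a).

For (c), fix $j\le q$ and $y\in\mathbb R_+^m$. We claim that some point $\hat y$ of the segment $[y,\xi_j]$ satisfies

$$\phi^j(\hat y)+\|\hat y-\xi_j\|^2\le\phi(y)+\|y-\xi_j\|^2. \tag{5}$$

Let the least height of $y$ be attained in generation $j'$. If $j'\le j$, take $\hat y=y$. If it is attained on a tail, then $t-t_j\ge q$. In this case Lemma 4.1(c) gives $\|y-\xi_j\|^2\ge10^4vq\ge3H$, and we take $\hat y=\xi_j$.

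In the remaining case, put $s:=j'-j\ge1$ and $b:=\min\{t-t_{j'-1},t_{j'}-t\}$. Then $b+s+1\le t-t_j+2\le T$, and Lemma 4.1(c) gives

$$\|y-\xi_j\|\ge99\sqrt{v(b+s+1)}.$$

Form a tube of generation $j$ as follows. Keep $o$, the times $t_1,\dots,t_{j-1}$ and the first $t_{j'}$ letters. Replace $t_j$ by $t_{j'}+s\le T$, and put $\xi_j-o$ in that position. The path is unchanged on $[0,t_{j'}]$. At time $t$, the new tube has radius at least $W(b+s)$, and its height is larger by $40vs$.

The new tube therefore contains the point $\hat y$ obtained by moving $y$ toward $\xi_j$ by the distance

$$\Delta:=W(b+s)-W(b)\ge\frac{s\sqrt v}{2\sqrt{b+s+1}}.$$

Since $\Delta\le\|y-\xi_j\|$, the squared distance to $\xi_j$ decreases by at least $\Delta\|y-\xi_j\|\ge49vs$. This proves (5).

Finally, if $y\in Y$, then $\hat y\in Y$, and the projection inequality gives

$$\|y-x\|^2-\|\hat y-x\|^2\ge\|y-\xi_j\|^2-\|\hat y-\xi_j\|^2\ge0.$$

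Together with (5) and $\phi^j\ge\phi$, this proves (c). □

### 4.3 A resisting oracle

Each function of Lemma 4.2 withstands only $q$ calls. We link these functions through coordinates that are revealed one at a time, as in the chain constructions of [2]. A method may also jump past the useful part of a chain, so we start a new chain at every call.

**Proposition 4.1** *Let $P:=2^{2r+1}$, let $Q=P^\Lambda$ with $\Lambda\ge1$ an integer, and let $n\ge10Q$. There are $M>0$ and a rule that answers successive requests $(x_j,\theta_j)\in\mathbb R^n\times[1,\infty)$, $0\le j<Q$, with triples $(p_j,\alpha_j,i_j)\in\mathbb R^n\times[M,3M]\times\{1,\dots,m\}$. After the last request there are points $z_1,\dots,z_m$ such that, for all $i,j,l$,*

$$\|p_j\|^2,\ \|z_i\|^2\le C_0MQ^{1/\gamma}, \tag{6}$$

$$\alpha_l+\theta_l\|p_l-x_l\|^2\le\alpha_j+\theta_l\|p_j-x_l\|^2, \tag{7}$$

$$\theta_j\langle x_j-p_j,\,p_j-z_{i_j}\rangle\ge3M. \tag{8}$$

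*Here $C_0\ge1$ depends only on $r$.*

*Proof* **Step 1: coordinates.** A *block* of level $l\in\{0,\dots,\Lambda\}$ is an interval of times $I=[aP^l,(a+1)P^l)\subset[0,Q)$, with $a$ an integer. Split it into $K_l:=2^{(r+1)l}$ consecutive *stages*, each with $q_l:=2^{rl}$ times. Define

$$H_l:=\frac{(4/3)^l}{K_l},\qquad D_l:=17P(4/3)^l,\qquad M:=8PD_\Lambda,\qquad d_l:=\frac{14M}{\sigma_l},$$

where $\sigma_l$ is given by Lemma 4.2 for $(q_l,H_l)$. For a stage $J$ of level $l$, write $H_J:=H_l$.

A block $I$ of level $l$ has $m$ coordinates $y_I$, which range over $Y_I:=\{y\in\mathbb R_+^m:\|y\|_1\le d_l\}$. A stage $J$ has one coordinate $s_J\in[0,42M/\sqrt{H_J}]$, called its *gate*. The gate is *open* if $s_J\ge3\sqrt{H_J}$, and closed otherwise.

These coordinates refer to orthonormal directions in $\mathbb R^n$. The directions of a block are created just after its first request is received. The direction of a gate is created just after the last request of its stage is answered. Each new direction is orthogonal to the earlier directions and to all points $x_j$ received so far. At most $8Q$ directions are needed, so this is possible.

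Let $\mathcal Z$ be the product of all these coordinate ranges, inside the span of the directions. Let $z_i\in\mathcal Z$ have $y_I=d_le_i$ in each block and all gates at their upper bounds. Since $q_l^{1+1/r}=K_l$ and $K_l^2=2^lP^l$, every point of $\mathcal Z$ has squared norm at most

$$CM^2\sum_{l=0}^\Lambda\frac Q{P^l}\frac{K_l}{H_l}=CM^2Q\sum_{l=0}^\Lambda(3/2)^l\le C_0MQ\,2^\Lambda=C_0MQ^{1/\gamma}.$$

We will choose $p_j\in\mathcal Z$, so (6) follows.

**Step 2: an auxiliary function.** On $Y_I$, define the linear function $B_I(y):=2D_l\|y\|_1/d_l$. At each time $j$ in a stage $J\subset I$, project $(x_j)_I-\nabla B_I/(2\theta_j)$ onto $Y_I$, where $(x_j)_I$ denotes the block coordinates of $x_j$. Use these projections as the inputs of Lemma 4.2, and call the resulting function $\phi_J$. During the stage, we know its current approximation from Lemma 4.2(b).

*Route $k$*, for $0\le k<Q$, begins with the level-$0$ block $\{k\}$ and repeatedly appends the longest block starting at the next time. Its stages partition $[k,Q)$. Along a route the levels are nondecreasing, so the numbers $H_J$ are nonincreasing, and each level contributes at most $P$ blocks.

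For $p\in\mathcal Z$, the *active stage* of route $k$ is its first stage $J$ with a closed gate. Let $I$ be the block containing $J$, and define

$$F_k(p):=\sum_{I'}B_{I'}(y_{I'})-4\sum_{J'<J}H_{J'}+\max\Big\{\phi_J(y_I),\,-H_J-\tfrac13\sqrt{H_J}\,s_J\Big\}. \tag{9}$$

The first sum runs over all blocks of the route, and the second over its stages before $J$. If all gates are open, sum over all stages and omit the last term. Put $F:=\min_kF_k$.

The first sum in (9) lies in $[0,M]$, and the last term lies in $[-2H_J,H_J]$. If $J$ has level $l$, then

$$F_k(p)\ge B_I(y_I)-16P(4/3)^l. \tag{10}$$

**Step 3: choice of the answers.** We show that a minimizer of $F+\theta_j\|\cdot-x_j\|^2$ on $\mathcal Z$ can be determined at time $j$, although $F$ depends on later requests.

Let $\mathcal Z_j\subset\mathcal Z$ be the set on which all coordinates not yet created vanish. Fix $k\le j$, and let $J\subset I$ now denote the stage and block of route $k$ that contain $j$. On $\mathcal Z_j$, the active stage is $J$ or an earlier one. Define $F_k^j\ge F_k$ on $\mathcal Z_j$ by replacing $\phi_J$ with its current approximation. This function is known at time $j$. It is lower semicontinuous, because its value jumps down when the gate of the active stage opens. We claim that

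$$\min_{\mathcal Z_j}\{F_k^j+\theta_j\|\cdot-x_j\|^2\}=\inf_{\mathcal Z}\{F_k+\theta_j\|\cdot-x_j\|^2\}. \tag{11}$$

Take $p\in\mathcal Z$ and set its coordinates not yet created to zero. Since $x_j$ vanishes in these coordinates, this increases neither the distance to $x_j$ nor any term $B_{I'}$. This suffices if the active stage of $p$ precedes $J$.

If the active stage is $J$, the last term of (9) is at least $\phi_J(y_I)$. If it comes later, or if all gates are open, each stage $J'\ge J$ in the second sum contributes at least $9H_{J'}$ to the distance term through its gate. These contributions, the corresponding terms $-4H_{J'}$ and the last term of (9) add up to at least $5H_J-2H_J\ge\phi_J(y_I)$. In both cases, we complete the square in $B_I(y_I)+\theta_j\|y_I-(x_j)_I\|^2$ and apply Lemma 4.2(c) in the variable $y_I$. This proves (11).

For $k\ge j$, the point $x_j$ vanishes in all coordinates of route $k$. Every level-$0$ stage receives the single input $0$, so all these stages have the same $\phi$, $B$ and $Y$. The preceding argument, applied to the first stage of route $k$, shows that the right-hand side of (11) equals

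$$\theta_j\operatorname{dist}(x_j,\mathcal Z)^2+\min_{y\in Y}\{\phi(y)+B(y)+\theta_j\|y\|^2\}\le\theta_j\operatorname{dist}(x_j,\mathcal Z)^2+1. \tag{12}$$

This value is the same for all $k\ge j$. Hence routes with $k>j$ do not improve on route $j$.

Choose $k\le j$ and $p_j\in\mathcal Z_j$ minimizing $F_k^j+\theta_j\|\cdot-x_j\|^2$. Then $p_j$ minimizes $F+\theta_j\|\cdot-x_j\|^2$ on $\mathcal Z$, and $F(p_j)=F_k(p_j)=F_k^j(p_j)$ is known. By (10) and (12), $-M\le F(p_j)\le1$. Thus $\alpha_j:=F(p_j)+2M$ lies in $[M,3M]$, and (7) holds.

**Step 4: proof of (8).** Let $J\subset I$, of level $l$, be the active stage and its block at $p_j$ on the chosen route. By (10), $B_I(y_I)\le D_l$, so $\|y_I\|_1\le d_l/2$. Take $y'$ close to $y_I$ as in Lemma 4.2(a), and put

$$t:=\frac{\|y'-y_I\|_1}{d_l-\|y_I\|_1}.$$

The vector $y_I+(y'-y_I)/t$ is nonnegative and has $\ell_1$ norm $d_l$. It is therefore the block-$I$ component of some $z\in\operatorname{conv}\{z_1,\dots,z_m\}$.

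For small $t$, the point $p':=p_j+t(z-p_j)\in\mathcal Z$ has the same active stage, and its block-$I$ component is $y'$. We have $\phi_J(y')\le\max\{\phi_J(y_I)-7Mt,-2H_J\}$. The second entry of the maximum in (9) decreases by at least $(14M-H_J)t\ge7Mt$ and stays above $-2H_J$. The first sum increases by at most $Mt$. Hence $F(p')\le F(p_j)-6Mt$, and the optimality of $p_j$ gives

$$6M\le2\theta_j\max_i\langle x_j-p_j,p_j-z_i\rangle+\theta_jt\|z-p_j\|^2.$$

Letting $y'\to y_I$ proves (8) for some index $i_j$. This index can be chosen at time $j$, since $x_j-p_j$ is orthogonal to all directions created later. □

### 4.4 Construction of the piecewise-star-convex function

We now perturb the answers so that hyperplanes separate them according to their indices. We then join each answer to a minimizer placed in a direction that the method has never used.

*Proof of Theorem 4.1* Let $Q$ be the largest power of $P$ with $4608\,C_0Q^{1/\gamma}\le\kappa$, and let $M$ be given by Proposition 4.1. It suffices to treat methods making at most $Q-3$ calls. Rescale so that $\bar\lambda=4$ and $\varepsilon=M/2$, and put $R_0:=R/24$. Then $\kappa=4608R_0^2/M$, so

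$$\|p_j\|,\ \|z_i\|\le R_0,\qquad M\le R_0^2,\qquad\mu=\frac M{9R_0^2}.$$

Put $\hat\nu:=\hat\lambda/2$ and $\tau:=\mu/(16\hat\nu)$. Choose $\delta>0$ with $4\delta R_0\le M$ and $(2+\hat\nu)\delta^2\le\tau M/8$.

**The answers.** We number the $Q$ calls from $1$, since $x_0$ denotes the starting point. For a call $(x_j,\lambda_j)$, put $\nu_j:=\lambda_j/2\ge2$ and $\theta_j:=2\nu_j/(2+\nu_j)\ge1$. Obtain $(p_j,\alpha_j,i_j)$ from Proposition 4.1. Choose a unit vector $u_j$ orthogonal to $x_1,\dots,x_j$, to $p_1,\dots,p_j$ and to $u_1,\dots,u_{j-1}$. Define

$$b_j:=p_j+\tfrac{\theta_j}2(x_j-p_j)+\delta u_j,\qquad\beta_j:=\alpha_j+2\|b_j-p_j\|^2.$$

At call $l$, return $(b_j,\beta_j,i_j)$, where $j\le l$ is the least index minimizing $\beta_j+\nu_l\|b_j-x_l\|^2$. Denote this minimum by $E_l$, and put $V_l:=\alpha_l+\theta_l\|p_l-x_l\|^2$.

By (7), for all $j,l$ and $y\in\mathbb R^n$,

$$\alpha_j+2\|y-p_j\|^2+\nu_l\|y-x_l\|^2\ge\alpha_j+\theta_l\|p_j-x_l\|^2\ge V_l. \tag{13}$$

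For $j\ge l$, taking $y=b_j-\delta u_j$ gives $\beta_j+\nu_l\|b_j-x_l\|^2\ge V_l+(2+\nu_l)\delta^2$, with equality when $j=l$. Therefore

$$M\le E_l=\min_{1\le j\le Q}\{\beta_j+\nu_l\|b_j-x_l\|^2\}\le V_l+\tau M/8. \tag{14}$$

**The segments to the minimizers.** After the last call, choose mutually orthogonal vectors $h_1,\dots,h_m$ of norm $3R_0$, orthogonal to all $x_j,p_j,u_j$ and to $z_1,\dots,z_m$. Define

$$x_i^*:=z_i+h_i,\qquad\underline f(y):=\max_l\{E_l-\nu_l\|y-x_l\|^2\}.$$

Fix $j$, and write $i:=i_j$, $w:=b_j-p_j$ and $\ell:=\|b_j-x_i^*\|$. Since $9R_0^2\le\ell^2\le2\|w\|^2+17R_0^2$, we have

$$M\le\mu\ell^2\le2\|w\|^2+2M. \tag{15}$$

We claim that

$$\underline f((1-t)b_j+tx_i^*)\le(1-t)\beta_j-\tfrac\mu2t(1-t)\ell^2,\qquad\forall t\in[0,1]. \tag{16}$$

For a fixed $l$, we must show that $G\ge E_l$ on $[0,1]$, where

$$G(t):=(1-t)\beta_j-\tfrac\mu2t(1-t)\ell^2+\nu_l\|(1-t)b_j+tx_i^*-x_l\|^2.$$

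Apply (13) at $y=(1-t)b_j+tz_i$, and use $\nu_l\ge2$ for the component along $h_i$. After expanding, we obtain

$$G(t)\ge V_l+t(1-t)S+t^2S', \tag{17}$$

where

$$S:=2\|w\|^2+4\langle w,p_j-z_i\rangle-\alpha_j-\tfrac\mu2\ell^2,\qquad S':=2\|h_i\|^2-2\|z_i-p_j\|^2-\alpha_j.$$

By (8), $4\langle w,p_j-z_i\rangle\ge6M-4\delta R_0\ge5M$. Hence (15) gives $S\ge\mu\ell^2/2\ge M/2$. Also $S'\ge7M$.

Let $t^*$ minimize $G$ on $[0,1]$. If $t^*=0$, then $G(t^*)\ge E_l$ by (14). If $t^*\ge1/4$, then (17) gives $G(t^*)\ge V_l+M/8\ge E_l$. Otherwise $G'(t^*)=0$. The leading coefficient of the quadratic $G$ is at most $2\hat\nu\ell^2$, and $t^*+\tau\le1/2$, so

$$G(t^*)\ge G(t^*+\tau)-2\hat\nu\ell^2\tau^2\ge V_l+\tfrac14\tau\mu\ell^2-\tfrac18\tau\mu\ell^2\ge E_l.$$

This proves (16). The estimate (17) at $t=1$ does not use (8). It therefore gives $\underline f(x_i^*)\le0$ for every $i$, including indices that were never used.

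**The function.** Put $\psi_i(y):=\underline f(x_i^*+y)-\frac\mu2\|y\|^2$, and define

$$N_i(y):=\max\Big\{0,\ \sup_{0<s\le1}\frac{\psi_i(sy)}s\Big\},\qquad f_i(x_i^*+y):=\tfrac\mu2\|y\|^2+N_i(y).$$

The functions $y\mapsto\psi_i(sy)/s$ are nonpositive at $0$ and share a Lipschitz constant $\mathcal O(1+\rho)$ on the ball $\|y\|\le\rho$. Thus $f_i$ is locally Lipschitz, grows at most quadratically, and vanishes only at $x_i^*$. Since $N_i(sy)\le sN_i(y)$ for $s\in[0,1]$, it satisfies (1) on $\mathbb R^n$. Taking $s=1$ gives $f_i\ge\underline f$, while (15) and (16) give $f_{i_j}(b_j)\le\beta_j$.

By the choice of the vectors $u_j$ and $h_i$, the points $b_1,\dots,b_Q,x_1^*,\dots,x_m^*$ are linearly independent. Hence there is a linear functional $\chi$ with $\chi(b_j)=2i_j$ and $\chi(x_i^*)=2i$. Let $\Sigma:=\{3\}$ if $m=2$, and $\Sigma:=\{3,5\}$ if $m=3$. The hyperplanes on which $\chi\in\Sigma$ divide $\mathbb R^n$ into closed convex regions $\mathcal C_1,\dots,\mathcal C_m$, with $x_i^*\in\operatorname{int}\mathcal C_i$ and $b_j\in\mathcal C_{i_j}$.

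Choose $A\ge\mu$ such that every $f_i$ is at most $A(1+\|\cdot\|^2)$. Then choose $A'$ so large that

$$U(y):=A(1+\|y\|^2)-A'\operatorname{dist}(\chi(y),\Sigma)$$

is nonpositive at all the points $b_j$ and $x_i^*$. Define

$$f:=\max\{f_i,U\}\quad\text{on }\mathcal C_i.$$

Adjacent definitions both equal $U$ on their common boundary, so $f$ is well defined and locally Lipschitz. The function $U$ is $\mu$-strongly convex on each region, and $U(x_i^*)\le0$. Thus $f$ satisfies (1) on $\mathcal C_i$, with unique minimizer $x_i^*$ and minimum $0$. This proves (a).

Moreover, $f\ge\underline f$ and $f(b_j)\le\beta_j$. It follows that each returned point solves its proximal subproblem globally, with the reported value and a valid index.

**The starting point and the output.** We make the first two calls ourselves, at $x_1=0$ and $x_2=p_1$, and let $x_0$ be the second answer. By (7) and (14), $f(x_0)\le E_2\le4M=8\varepsilon$. Since $f\ge\frac\mu2\|\cdot-x_i^*\|^2$ on $\mathcal C_i$, every point with $f\le4M$ has norm at most $(\sqrt{72}+\sqrt{10})R_0<12R_0$. The initial sublevel set therefore lies within distance $24R_0=R$ of $x_0$.

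The method makes the next calls, and we place all remaining calls at its output $x$. Then $f(x)\ge\underline f(x_Q)\ge E_Q\ge M=2\varepsilon$, which proves (b). □

## 5 Final remarks

For deterministic methods that access the function only through the proximal oracle, the optimal dimension-free worst-case rate is $k^{-4/3}$ with two regions. With three or more regions, the exact proximal point method already has the optimal exponent. Since star-convexity is quasar-convexity with parameter one, the lower bounds also apply to the piecewise quasar-convex classes proposed in [5, Definition 7.1].

Several questions remain. The construction does not cover randomized methods, or methods that are given the regions or may evaluate subgradients at arbitrary points. Algorithm 1 uses the region index, and we do not know whether $\mathcal O(\kappa^{3/4})$ calls suffice without it. Finally, for $m\ge3$, our bounds leave a gap of $\kappa^{o(1)}$.
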